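# Approximating the Minimum Estimator Variance for the Sparse Linear Model Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the least variance attainable at a given parameter value, under a prescribed bias, when a sparse nonrandom vector is observed through a matrix in white Gaussian noise. This quantity, the Barankin bound, has a closed form for unbiased estimation with an orthonormal matrix. We show that for general invertible matrices it is PSPACE-complete to decide whether the best unbiased estimator gains almost nothing over least squares or gains an exponentially large factor. Without any complexity assumption, we construct matrices for which a lower bound is arbitrarily loose unless it uses unbiasedness on exponentially many supports. The matrices in these two results are ill-conditioned. For underdetermined matrices of nearly optimal coherence, approximation remains PSPACE-complete, with a polynomial gap, when the prescribed mean is that of a product of observations. For unbiased estimation, approximation is NP-hard at polynomial condition number, and high-precision evaluation is #P-hard for nearly orthonormal matrices. All hardness results concern the worst case.

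**Index Terms.** Sparsity, sparse linear model, Barankin bound, reproducing kernel Hilbert space, computational complexity, PSPACE.

## I. Introduction

In the *sparse linear model* (SLM), an unknown nonrandom vector from the set
$$\mathcal X_S\triangleq\{\mathbf x\in\mathbb R^N:\|\mathbf x\|_0\le S\}$$
is to be estimated from
$$\mathbf y=\mathbf H\mathbf x+\mathbf n,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\mathbf I). \tag{1}$$
The matrix $\mathbf H\in\mathbb R^{M\times N}$ and the sparsity degree $S$ are known, and the noise level has been absorbed into $\mathbf H$. The natural benchmark for an estimator is the Barankin bound [2]: the least variance at $\mathbf x_0\in\mathcal X_S$ among all estimators with the same mean on $\mathcal X_S$.

Several lower bounds on this benchmark are available. Ben-Haim and Eldar obtained the Cramér–Rao bound (CRB) [3], and Jung et al. gave test-point bounds for $\mathbf H=\mathbf I$ [4]. Schmutzhard et al. [1] used reproducing kernel Hilbert spaces (RKHS) to treat general $\mathbf H$, imposing the bias constraint on one support per component. They remarked that the Barankin bound itself is difficult to compute. They also noted that a gap between their bound and the variance of an estimator does not reveal whether a better estimator exists. The subsequent paper [5] found the Barankin bound for $\mathbf H=\mathbf I$. For general $\mathbf H$, it gave a formal characterization and further lower bounds.

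In this paper, we determine the complexity of the general problem. Let $V$ be the Barankin bound for unbiased estimation and $U$ the variance of the least squares (LS) estimator, which ignores sparsity. For invertible $\mathbf H$, we show that distinguishing $V\le\varepsilon U$ from $V\ge(1-\varepsilon)U$ is PSPACE-complete, even for exponentially small $\varepsilon$. Hence, unless NP = PSPACE, no efficiently computable lower bound is always within an exponential factor of $V$, *even if its index sets or test points are chosen optimally at no cost*. For bounds that use few supports, such as those of [1] and [3], we prove such a failure unconditionally.

These two results use exponentially ill-conditioned matrices, so we also treat three better-behaved classes. For incoherent compressed sensing matrices, PSPACE-completeness persists for an explicit polynomial mean function. For unbiased estimation, approximation is NP-hard at polynomial condition number, and high-precision evaluation is #P-hard exponentially close to $\mathbf H=\mathbf I$. All our matrices satisfy the condition $\operatorname{spark}(\mathbf H)>S$ of [1].

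Known hardness results for the SLM concern finding sparse solutions [6], [8] or checking matrix properties such as the spark [7]. The corresponding decision problems lie in NP or coNP. We know of no earlier complexity result for the Barankin bound. We reduce from the connectivity problem of Gopalan et al. [9]. Encoding reversible computation by binomials, as in Section VI-A, is due to Mayr and Meyer [10]. Related PSPACE-completeness results are known for homogeneous ideal membership [11] and for precise, succinctly specified linear algebra [12]. Section IV uses the link between exponential kernels and least-degree interpolation found by de Boor and Ron [13].

Section II fixes the terminology. Section III describes the RKHS and gives a polynomial-space algorithm. Section IV proves the main result, and Section V its unconditional counterpart. Section VI treats the three special classes of matrices.

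## II. Basic Concepts

### A. Minimum Variance

Write $v(\hat x;\mathbf x_0)$ for the variance of a scalar estimator at $\mathbf x_0$. For a prescribed mean function $\gamma$, the Barankin bound is
$$V_\gamma(\mathbf x_0)\triangleq\inf\big\{v(\hat x;\mathbf x_0):\ \mathsf E_{\mathbf x}\{\hat x(\mathbf y)\}=\gamma(\mathbf x)\ \text{ for all }\mathbf x\in\mathcal X_S\big\}.$$

For unbiased estimation with invertible $\mathbf H$, let $V_k$ be this quantity for $\gamma(\mathbf x)=x_k$. Let $U_k$ be the $k$th diagonal entry of $\boldsymbol\Sigma\triangleq(\mathbf H^T\mathbf H)^{-1}$. The least total variance is $V=\sum_kV_k$, and the LS estimator $\mathbf H^{-1}\mathbf y$ has total variance $U=\sum_kU_k$. Since the LS estimator is unbiased, $V_k\le U_k$.

### B. A PSPACE-Complete Problem

PSPACE is the class of decision problems solvable with polynomial memory. It contains NP and the whole polynomial hierarchy. Input numbers are rational and written in binary. Distinguishing two alternatives is *hard* for a class if every problem in the class reduces in polynomial time to instances satisfying one alternative or the other, according to its answer. It is *PSPACE-complete* if it is PSPACE-hard and can be done in polynomial space.

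Let $\varphi$ be a Boolean circuit with $m$ inputs. Its *solution graph* has the satisfying assignments as vertices, and two of them are adjacent if they differ in one bit. We use the following result.

**Fact** [9]. *Given a 3-CNF formula $\varphi$ and two satisfying assignments $\mathbf s\ne\mathbf t$, it is PSPACE-complete to decide whether $\mathbf s$ and $\mathbf t$ are connected in the solution graph.*

We may assume that $m\ge2$ and that no clause contains both a variable and its negation.

## III. The RKHS Framework

### A. Variance Formulas

The material in this subsection is standard [5], [14], [15]. Put $\boldsymbol\mu\triangleq\mathbf H\mathbf x_0$. An estimator with finite variance at $\mathbf x_0$ has a Hermite expansion $\hat x(\mathbf y)=\sum_\alpha c_\alpha\mathrm{He}_\alpha(\mathbf y-\boldsymbol\mu)$ over multi-indices $\alpha$. Its mean function is $\gamma(\mathbf x)=\Gamma(\mathbf H\mathbf x)$, where
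$$\Gamma(\mathbf z)=\sum_\alpha c_\alpha(\mathbf z-\boldsymbol\mu)^\alpha,\qquad \mathsf E_{\mathbf x_0}\{\hat x^2\}=\sum_\alpha\alpha!\,c_\alpha^2 . \tag{2}$$
Conversely, any coefficients for which the last sum is finite define such an estimator.

Suppose that $\gamma(\mathbf x_0)=0$, and let $\nu$ be a real function with finite support in $\mathcal X_S$. The Cauchy–Schwarz inequality and (2) give the test-point bound
$$V_\gamma(\mathbf x_0)\ \ge\ \frac{\big[\sum_{\mathbf x}\nu(\mathbf x)\gamma(\mathbf x)\big]^2}{\sum_\alpha\frac1{\alpha!}\big[\sum_{\mathbf x}\nu(\mathbf x)(\mathbf H\mathbf x-\boldsymbol\mu)^\alpha\big]^2}. \tag{3}$$

Let $\mathcal F$ be the space of power series $\sum_\alpha c_\alpha\mathbf z^\alpha$ on $\mathbb R^M$ with finite squared norm $\sum_\alpha\alpha!\,c_\alpha^2$. This is the RKHS with kernel $e^{\mathbf z^T\mathbf z'}$. In $\mathcal F$, multiplication by $\mathbf a^T\mathbf z$ is adjoint to differentiation along $\mathbf a$. Consequently, the squared norm of a product of linear forms is the permanent of their Gram matrix.

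Associate with $\hat x$ the function $G(\mathbf z)\triangleq\Gamma(\mathbf z)e^{\boldsymbol\mu^T\mathbf z}$. The map $\hat x\mapsto e^{-\|\boldsymbol\mu\|^2/2}G$ is unitary onto $\mathcal F$, as one checks on the estimators $e^{\mathbf a^T\mathbf y}$, whose span is dense. Two estimators have the same mean on $\mathcal X_S$ exactly when the difference of their functions $G$ is orthogonal to $e^{\mathbf z^T\mathbf H\mathbf x}$ for every $\mathbf x\in\mathcal X_S$.

Since $\mathcal X_S$ is a cone, the closed span of these exponentials is $\bigoplus_d\mathcal V_d$, where $\mathcal V_d$ is spanned by the powers $(\mathbf z^T\mathbf H\mathbf x)^d$. By polarization, $\mathcal V_d$ is spanned by the products of $d$ forms $\mathbf h_j^T\mathbf z$ that involve at most $S$ distinct columns $\mathbf h_j$ of $\mathbf H$. Writing $G_d$ for the homogeneous part of $G$ of degree $d$, we obtain
$$v(\hat x;\mathbf x_0)-V_\gamma(\mathbf x_0)=e^{-\|\boldsymbol\mu\|^2}\sum_{d\ge0}\operatorname{dist}^2(G_d,\mathcal V_d). \tag{4}$$

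### B. Evaluation in Polynomial Space

Suppose that $\Gamma$ is given as a product of $q$ rational linear forms, and that $p$ binary places are required. Here "poly" denotes a polynomial in $p$ and the input length. For $d\ge q$, the permanent formula gives
$$\|G_d\|^2\le2^{\rm poly}\,d^{\,q}\,\|\boldsymbol\mu\|^{2(d-q)}/(d-q)!\,.$$
Hence both (4) and the Taylor series of $e^{\|\boldsymbol\mu\|^2}$ may be truncated at degree $2^{\rm poly}$.

For each retained $d$, let $\mathbf A$ be the Gram matrix of the at most $(d+1)^N$ products spanning $\mathcal V_d$. Let $\mathbf b$ contain their inner products with $G_d$. All entries are explicit sums of $2^{\rm poly}$ products and have $2^{\rm poly}$ bits. The number
$$\|G_d\|^2-\mathbf b^T(\mathbf A+\delta\mathbf I)^{-1}\mathbf b$$
differs from $\operatorname{dist}^2(G_d,\mathcal V_d)$ by at most $\delta\|G_d\|^2/\lambda$, where $\lambda$ is the least positive eigenvalue of $\mathbf A$. The product of the positive eigenvalues is, up to sign, a nonzero coefficient of the characteristic polynomial. Thus $\lambda\ge2^{-2^{\rm poly}}$, and a number $\delta$ with $2^{\rm poly}$ bits suffices. The variance $v(\hat x;\mathbf x_0)$ is a finite sum by (2).

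Iterated sums and products, division, and matrix inversion over the rationals have uniform circuits of polynomial size and polylogarithmic depth [16], [17]. They can therefore be carried out in polylogarithmic space [18]. Applying them to exponentially long data, whose bits are recomputed when needed, proves the following.

**Lemma.** *If $\gamma(\mathbf x)=\Gamma(\mathbf H\mathbf x)$ with $\Gamma$ a product of rational linear forms, then $V_\gamma(\mathbf x_0)$ can be computed within $2^{-p}$ in space polynomial in $p$ and the input length.*

This covers unbiased estimation, where $\Gamma(\mathbf z)=(\mathbf H^{-1}\mathbf z)_k$.

## IV. Hardness of the Minimum Variance

We will combine sparsity with some very precise measurements to confine $\mathbf x$, in effect, to the valid inputs of a circuit. The remaining measurements will be so noisy that the variance of a polynomial estimator is governed by its degree. The least admissible degree will encode connectivity.

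### A. Encoding a Circuit

Consider a circuit of two-input NAND gates with two distinguished gates, called *valid* and *target*. Assume that on the all-zero input these take the values $1$ and $0$, respectively. Introduce a Boolean variable $\beta_i$ for every input and every gate, together with one slack variable per gate. Let $S$ be the total number of variables, and let $k$ be the index of the target.

For a gate $g$ with inputs $i,j$ and slack variable $e$, impose the first of the equations
$$\beta_i+\beta_j+2\beta_g-\beta_e-2=0,\qquad \beta_{\rm valid}-1=0. \tag{5}$$
It forces $\beta_g=\mathrm{NAND}(\beta_i,\beta_j)$ and determines $\beta_e$. Impose the second equation once. The solution set $\mathcal Z\subseteq\{0,1\}^S$ is then in bijection with the valid inputs. Let $\boldsymbol\beta^0\in\mathcal Z$ correspond to the zero input.

Put $N=2S$ and write $\mathbf x=(\mathbf u,\bar{\mathbf u})$. Define
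$$\mathbf x(\boldsymbol\beta)\triangleq(\boldsymbol\beta,\mathbf 1-\boldsymbol\beta),\qquad \mathbf x_0\triangleq\mathbf x(\boldsymbol\beta^0).$$
We use $N$ affine coordinates $\boldsymbol\xi=\mathbf W(\mathbf x-\mathbf x_0)$, of two kinds:

- The *precise* coordinates are $w_i\triangleq u_i+\bar u_i-1$ for $i=1,\dots,S$, and the left-hand sides of (5) evaluated at $\mathbf u$.
- The *coarse* coordinates are $u_i-\beta_i^0$, where $i$ is an input or a gate other than *valid*.

Each slack variable occurs in just one equation, with coefficient $-1$, so $\mathbf W$ is invertible. At the points $\mathbf x(\boldsymbol\beta)$ with $\boldsymbol\beta\in\mathcal Z$, the precise coordinates vanish and the coarse ones lie in $\{0,\pm1\}$.

Assign a noise level $\tau_i$ to each coordinate and set
$$\mathbf H\triangleq\operatorname{diag}(1/\tau_i)\,\mathbf W.$$
Since $u_k$ is itself a coordinate, $U_k$ is the square of its noise level. By (2), a polynomial $F=\sum_\alpha f_\alpha\boldsymbol\xi^\alpha$ with $f_0=0$ is the mean function of an estimator with
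$$v(\hat x;\mathbf x_0)=\sum_\alpha\alpha!\,f_\alpha^2\,\boldsymbol\tau^{2\alpha}. \tag{6}$$

We write $|F|_1\triangleq\sum_\alpha|f_\alpha|$, which is a submultiplicative norm. Solving for $\mathbf x$ in terms of $\boldsymbol\xi$ shows that $|x_j|_1\le7$ for all $j$.

For $\boldsymbol\beta\in\{0,1\}^S$, let $\pi_{\boldsymbol\beta}\triangleq\prod_{\beta_i=1}u_i\prod_{\beta_i=0}\bar u_i$. Then $|\pi_{\boldsymbol\beta}|_1\le7^S$ and
$$\sum_{\boldsymbol\beta}\pi_{\boldsymbol\beta}=\prod_{i=1}^S(1+w_i)\triangleq\Omega. \tag{7}$$
Sparsity enters through the implication
$$\mathbf x\in\mathcal X_S,\ \ \pi_{\boldsymbol\beta}(\mathbf x)\ne0\quad\Longrightarrow\quad\operatorname{supp}\mathbf x=\operatorname{supp}\mathbf x(\boldsymbol\beta),\ \ \mathbf u=\boldsymbol\beta\circ(\mathbf 1+\mathbf w), \tag{8}$$
where $\circ$ is the entrywise product.

If $\boldsymbol\beta\notin\mathcal Z$, then some left-hand side $\rho(\mathbf u)=\rho_0+\sum_i\rho_iu_i$ in (5) takes a nonzero integer value at $\boldsymbol\beta$. Define
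$$\lambda_{\boldsymbol\beta}\triangleq\frac{\rho(\mathbf u)-\sum_i\rho_i\beta_iw_i}{\rho(\boldsymbol\beta)}.$$
This is a linear form in the precise coordinates, with $|\lambda_{\boldsymbol\beta}|_1\le6$. By (8),
$$\pi_{\boldsymbol\beta}\lambda_{\boldsymbol\beta}=\pi_{\boldsymbol\beta}\quad\text{on }\mathcal X_S. \tag{9}$$

### B. An Interpolation Problem

Let $(\varphi,\mathbf s,\mathbf t)$ be a connectivity instance with $m$ variables. Our circuit has $2m$ inputs, one for each literal, so an input is a set $B$ of literals. An assignment $\mathbf a$ corresponds to the set $B_{\mathbf a}$ of its $m$ true literals. An edge $e=\{\mathbf a,\mathbf a'\}$ of the solution graph corresponds to $B_e\triangleq B_{\mathbf a}\cup B_{\mathbf a'}$, which has $m+1$ elements. Call $B$ *deficient* if it contains neither literal of some variable.

The valid inputs are the deficient sets, the sets $B_e$, and the two sets $B_{\mathbf s},B_{\mathbf t}$. The target is $1$ exactly when $B=B_{\mathbf s}$. A circuit for these two functions needs two copies of $\varphi$ and $O(m)$ further gates. The empty set is valid and has target $0$, as required.

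For an integer $T\ge2$ and a number $\tau_*\le1$, both to be fixed later, we choose these noise levels:

| Coordinate | input | target | other coarse | precise |
|---|---|---|---|---|
| Noise level | $T^2$ | $T^{2m+1}$ | $T^{2m+2}$ | $\tau_*$ |

In particular, $U_k=T^{4m+2}$.

### C. The Connected Case

Let $e_1,\dots,e_L$ be the edges of a simple path from $\mathbf s$ to $\mathbf t$. Define
$$\nu(B)\triangleq\sum_{l:\,B\subseteq B_{e_l}}(-1)^{\,l+|B_{e_l}\setminus B|}.$$
The only nondeficient subsets of $B_e$ are $B_e$ itself and the sets of the two endpoints of $e$. For an interior vertex of the path, the contributions of its two edges cancel. Hence $\nu$ is supported on valid inputs, and we may regard it as a function on the points $\mathbf x(\boldsymbol\beta)$, $\boldsymbol\beta\in\mathcal Z$. Moreover,
$$\nu(B_{\mathbf s})=1,\qquad\sum_B|\nu(B)|\le L\,2^{m+1}\le2^{2m+1}.$$

Apply (3) with $\gamma(\mathbf x)=u_k$. The numerator is $1$. The terms of the denominator are of four types.

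1. Monomials containing a precise coordinate vanish on the support of $\nu$.
2. Monomials of degree at most $m$ in the inputs contribute zero, because $\nu$ is a sum of finite differences of order $m+1$.
3. The monomial $u_k$ contributes $T^{-(4m+2)}$.
4. Every other monomial has $\boldsymbol\tau^\alpha\ge T^{2m+2}$ and contributes at most $2^{4m+2}T^{-(4m+4)}/\alpha!$.

Since $\sum_\alpha1/\alpha!=e^N$, we obtain, for every $\tau_*$,
$$\frac{V_k}{U_k}\ \ge\ \frac1{1+2^{4m+2}e^N/T^2}. \tag{10}$$

### D. The Disconnected Case

Now suppose that the component $\mathcal C$ of $\mathbf s$ does not contain $\mathbf t$. With $d_H$ the Hamming distance, define the polynomial of degree $m$
$$P(\mathbf u)\triangleq\sum_{\mathbf a\in\mathcal C}(-1)^{d_H(\mathbf a,\mathbf s)}\prod_{i\in B_{\mathbf a}}u_i. \tag{11}$$
It vanishes on deficient sets. It also vanishes on each $B_e$, because the endpoints of $e$ either both lie outside $\mathcal C$ or contribute opposite signs. It equals $1$ on $B_{\mathbf s}$ and $0$ on $B_{\mathbf t}$. Thus $r(\mathbf u)\triangleq u_k-P(\mathbf u)$ vanishes on $\mathcal Z$.

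To obtain unbiasedness on all of $\mathcal X_S$, we correct $P$ to
$$F\triangleq P+(1-\Omega)\,r+\sum_{\boldsymbol\beta\in\mathcal Z}\pi_{\boldsymbol\beta}\;r\big(\boldsymbol\beta\circ(\mathbf 1+\mathbf w)\big)+\sum_{\boldsymbol\beta\notin\mathcal Z}\pi_{\boldsymbol\beta}\lambda_{\boldsymbol\beta}\,r. \tag{12}$$
By (8) and (9), each summand in the two sums equals $\pi_{\boldsymbol\beta}r$ on $\mathcal X_S$. By (7), it follows that $F=P+r=u_k$ on $\mathcal X_S$. The estimator with mean function $F$ is therefore unbiased.

Every monomial of $F-P$ contains a precise coordinate. This is clear for the terms with the factors $1-\Omega$ and $\lambda_{\boldsymbol\beta}$. For $\boldsymbol\beta\in\mathcal Z$, it holds because $r(\boldsymbol\beta\circ(\mathbf 1+\mathbf w))$ is a polynomial in $\mathbf w$ with constant term $r(\boldsymbol\beta)=0$.

Furthermore, $\deg F\le S+m+1\le N$, and the estimates of Section IV-A give $|F-P|_1\le2^{O(N)}$. By (6),
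$$V_k\le2^mT^{4m}+2^{O(N)}\,N!\;T^{2N(2m+2)}\,\tau_*^2 .$$
Choose $\tau_*$ so that the second term is at most $1$. This takes a number of bits polynomial in $N$ and $\log T$, and it yields
$$V_k/U_k\le2^{m+1}/T^2. \tag{13}$$

### E. The Total Variance

Given $\varepsilon\in(0,1)$, take $T^2\ge2^{4m+4}e^N/\varepsilon$. By (10) and (13), the ratio $V_k/U_k$ is at least $1-\varepsilon/2$ in the connected case and at most $\varepsilon/2$ otherwise.

Next, divide the $k$th column of $\mathbf H$ by a number $\Lambda$. This rescaling of $x_k$ preserves $\mathcal X_S$ and $\mathbf x_0$. It multiplies $V_k$ and $U_k$ by $\Lambda^2$ and leaves the other components unchanged. Choose $\Lambda$ so that $\sum_{j\ne k}U_j\le\varepsilon U/2$.

In the connected case, $V\ge(1-\varepsilon/2)^2U\ge(1-\varepsilon)U$. In the disconnected case, $V\le\varepsilon U$. The construction takes time polynomial in the size of $\varphi$ and in $\log(1/\varepsilon)$. Together with the Fact and the Lemma, this proves our main result.

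**Theorem 1.** *Fix an integer $c\ge1$ and let $\varepsilon=2^{-N^c}$. Given an invertible $\mathbf H\in\mathbb Q^{N\times N}$, a sparsity degree $S$, and $\mathbf x_0\in\{0,1\}^N$ with $\|\mathbf x_0\|_0=S$, it is PSPACE-complete to distinguish*
$$V\le\varepsilon\,U\qquad\text{from}\qquad V\ge(1-\varepsilon)\,U.$$

Appending an identity block to $\mathbf H$, and zeros to $\mathbf x_0$, affects neither (10) nor (13). The theorem therefore remains true under the restriction $S\le N^\theta$, for any fixed $\theta>0$.

Most variance bounds have free parameters, such as index sets or test points. Suppose that a suitable choice of them always brings a bound within a factor $2^{N^c}$ of $V$. Apply Theorem 1 with $c+1$ in place of $c$. A choice for which the bound exceeds $\varepsilon U$ then exists exactly in the connected case, so it is a certificate of connectivity.

**Corollary.** *Let $L\le V$ be a lower bound that is computable in polynomial time from $(\mathbf H,S,\mathbf x_0)$ and auxiliary parameters of polynomial length. Unless NP = PSPACE, there is no $c$ such that the maximum of $L$ over these parameters is at least $2^{-N^c}V$ on all instances with invertible $\mathbf H$.*

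## V. Bounds That Use Few Supports

The bound of [1] retains the bias constraint on one support per component. One might hope to make it tight by retaining a moderate number of supports. We now rule this out without any complexity assumption.

We use the path-doubling construction of [9]. For even $m$, put $\mathbf s_m=0\cdots0$ and $\mathbf t_m=0\cdots011$. Let $\varphi_2$ accept $00$, $01$, and $11$. Let $\varphi_{m+2}$ accept $(\mathbf t_m,01)$, as well as $(\mathbf a,00)$ and $(\mathbf a,11)$ for every $\mathbf a$ accepted by $\varphi_m$.

By induction, the solution graph of $\varphi_m$ is a path from $\mathbf s_m$ to $\mathbf t_m$ with at least $2^{m/2}$ edges. The tests for the prefixes $\mathbf t_j$ can share their conjunctions, so $\varphi_m$ has a circuit of size $O(m)$. Section IV now gives an SLM with $N=O(m)$ and $V\ge(1-\varepsilon)U$.

Fix any edge $e$ of the path, and let $\boldsymbol\beta^e\in\mathcal Z$ correspond to $B_e$. In (11), let $\mathcal C$ consist of the vertices before $e$. Then $r$ vanishes on $\mathcal Z\setminus\{\boldsymbol\beta^e\}$. Omit the summand for $\boldsymbol\beta^e$ from (12). The variance estimate of Section IV-D still applies. By (8), the new polynomial equals $u_k$ at every $\mathbf x\in\mathcal X_S$ whose support differs from that of $\mathbf x(\boldsymbol\beta^e)$. Using LS for the other components, we obtain the following result.

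**Theorem 2.** *There is a constant $c_0>0$ with the following property. For every $\varepsilon\in(0,1)$ and infinitely many $N$, one can construct an invertible $\mathbf H$, a point $\mathbf x_0\in\mathcal X_S$ with $S=N/2$, and a family of at least $2^{c_0N}$ supports of size $S$ such that:*

1. *every estimator that is unbiased on $\mathcal X_S$ has variance at least $(1-\varepsilon)U$ at $\mathbf x_0$;*
2. *for each support $\mathcal K$ in the family, some estimator is unbiased at all $\mathbf x\in\mathcal X_S$ with $\operatorname{supp}\mathbf x\ne\mathcal K$ and has variance at most $\varepsilon U$ at $\mathbf x_0$.*

Thus a lower bound that ignores even one of these supports cannot exceed $\varepsilon U$. For large $N$, this applies to the CRB, to the bound of [1], and to every Hammersley–Chapman–Robbins bound [19] with subexponentially many test points.

## VI. Special Cases

### A. Incoherent Matrices

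The *coherence* of $\mathbf H$ is the largest absolute inner product between two of its normalized columns. We show that small coherence, which makes sparse recovery easy, does not make the Barankin bound tractable.

Let $\mathbf H$ have full row rank and let $\mathbf x_0=\mathbf 0$. Let $\hat x$ be a product of $S+1$ distinct entries of $\mathbf y$. Then $v(\hat x;\mathbf 0)=1$, and $\Gamma$ is the corresponding monomial in $\mathbf z$. A product of $S+1$ column forms involves at most $S$ columns exactly when some column is repeated. Hence $\mathcal V_{S+1}$ is the part of degree $S+1$ of the ideal generated by the squares $(\mathbf h_j^T\mathbf z)^2$. By (4),
$$V_\gamma(\mathbf 0)=1-\operatorname{dist}^2(\Gamma,\mathcal V_{S+1}). \tag{14}$$

*A reversible machine.* Let $\varphi$ be a 3-CNF formula with $m$ variables and $q$ clauses, and put $S=m$. The machine has $m+1$ registers. Bit register $i$ has the states $(i,0)$ and $(i,1)$. The control register has an idle state and the states $\mathsf c_{i,l}$, $\mathsf s_i$, $\mathsf t_i$ for $1\le i\le m$ and $1\le l\le q$. We also write $\mathsf c_{i,0}$, $\mathsf s_0$, and $\mathsf t_0$ for the idle state. Let $Q$ be the number of control states.

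A rule allows one register to switch in either direction between states $b$ and $b'$, provided that another register is in an enabling state $a$. The rules are:

- $\mathsf c_{i,l-1}\leftrightarrow\mathsf c_{i,l}$, enabled by any state of a bit $j\ne i$ that satisfies clause $l$;
- $(i,0)\leftrightarrow(i,1)$, enabled by $\mathsf c_{i,q}$;
- $\mathsf s_{i-1}\leftrightarrow\mathsf s_i$, enabled by $(i,s_i)$;
- $\mathsf t_{i-1}\leftrightarrow\mathsf t_i$, enabled by $(i,t_i)$.

Let $\mathcal R$ be the set of configurations reachable from $(\mathsf s_m,\mathbf s)$. Every move preserves three properties. First, the bits lie in the component of $\mathbf s$ in the solution graph. Second, in control state $\mathsf c_{i,l}$, the first $l$ clauses are satisfied by bits other than $i$. Third, in control state $\mathsf s_i$ or $\mathsf t_i$, the first $i$ bits agree with $\mathbf s$ or $\mathbf t$, respectively.

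Conversely, if an edge of the solution graph flips bit $i$, then every clause is satisfied by some other bit, so the machine can perform the flip. Therefore $\mathcal R$ contains a configuration with control state $\mathsf t_m$ exactly when $\mathbf s$ and $\mathbf t$ are connected.

*The ideal.* Fix an integer $R\ge Q$. Give the state $\mathsf s_i$ the weight $\omega(\mathsf s_i)=R^i$, and give all other states weight $1$. Introduce a variable $z_a$ for each state $a$, and consider the following linear forms:

- $z_a$ for each state;
- $z_b+z_{b'}$ for distinct states of one register;
- $z_a+\varrho z_b-z_{b'}$ for each rule, where $\varrho=\omega(b')/\omega(b)\in\{1,R\}$;
- $z_{\mathsf t_m}+z_{(1,t_1)}$.

Let $N_0$ be their number and $J$ the ideal generated by their squares. Expanding the squares shows that $J$ is generated by the quadratic monomials within one register, the binomials $z_a(\varrho z_b-z_{b'})$, and the monomial $z_{\mathsf t_m}z_{(1,t_1)}$.

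Identify each configuration with the product of its $m+1$ variables, and let $\Gamma$ be the configuration $(\mathsf s_m,\mathbf s)$. Modulo $J$, configurations related by a move are nonzero multiples of one another. In the connected case, $\Gamma$ is thus congruent to a multiple of $(\mathsf t_m,\mathbf t)$, which lies in $J$. So $\Gamma\in J$.

In the disconnected case, let $\Phi$ be the sum of the configurations in $\mathcal R$, each multiplied by the weight of its control state. We claim that $\Phi$ is orthogonal to $J$. No monomial of $\Phi$ is divisible by a monomial generator. If a binomial generator is multiplied by a monomial, then either both resulting terms belong to $\mathcal R$ or neither does. In the first case, their contributions cancel by the choice of $\varrho$. This proves the claim.

At most $2^{m-i}$ configurations in $\mathcal R$ have control state $\mathsf s_i$. Since $m\ge2$ and $R\ge Q\ge4$, we have $\langle\Gamma,\Phi\rangle=R^m$ and
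$$\frac{\|\Phi\|^2}{R^{2m}}\le1+\sum_{j\ge1}\Big(\frac2{R^2}\Big)^j+Q\Big(\frac2{R^2}\Big)^m\le1+\frac5{R^2}. \tag{15}$$

*Making the columns incoherent.* Fix $\theta\in(0,1/4)$. Let $R$ be the least power of two with $R\ge Q$ and $D\triangleq4R^4\ge N_0^{1/\theta}$. Take a $D\times D$ Hadamard matrix whose first row consists of ones. For each of the $N_0$ forms $h$, introduce new variables $z_{h,1},\dots,z_{h,D-1}$. The columns of $\mathbf H$ are the coefficient vectors of the forms $z_{h,i}$ and
$$h_{\boldsymbol\sigma}\triangleq h+\sum_{i=1}^{D-1}\sigma_iz_{h,i},$$
where $(1,\sigma_1,\dots,\sigma_{D-1})$ runs through the Hadamard columns. This matrix has full row rank, and $M\le N_0D<N$.

Orthogonality of the Hadamard rows gives
$$\sum_{\boldsymbol\sigma}h_{\boldsymbol\sigma}^2=D\Big(h^2+\sum_iz_{h,i}^2\Big).$$
Hence the ideal generated by the new squares contains $J$. In the connected case, (14) yields $V_\gamma(\mathbf 0)=1$.

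Setting the new variables to zero maps the new ideal into $J$ and does not change inner products with $\Phi$. In the disconnected case, $\Phi$ is therefore orthogonal to $\mathcal V_{S+1}$. By (14) and (15), $V_\gamma(\mathbf 0)\le5/R^2=10/\sqrt D$.

Each $h_{\boldsymbol\sigma}$ has squared norm at least $D$. Two distinct such forms have inner product at most $R^2+2\le\sqrt D$ in magnitude, and their inner products with the unit forms $z_{h,i}$ are at most $1$ in magnitude. The coherence is thus at most $D^{-1/2}$. Finally, $D\le M\le D^{1+\theta}$ and $S\le N_0\le M^\theta$. After reordering the rows and invoking the Fact and the Lemma, we have proved the following.

**Theorem 3.** *Fix $\theta\in(0,1/4)$. Consider integer matrices $\mathbf H$ with $M<N$, entries of magnitude at most $M^{1/4}$, and coherence at most $M^{-1/2+\theta}$, and let $S\le M^\theta$. Let $\gamma$ be the mean function of $\hat x(\mathbf y)=y_1y_2\cdots y_{S+1}$, whose variance at $\mathbf 0$ is $1$. It is PSPACE-complete to distinguish*
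$$V_\gamma(\mathbf 0)=1\qquad\text{from}\qquad V_\gamma(\mathbf 0)\le10\,M^{-1/2+\theta}.$$

Normalizing the columns does not change $V_\gamma(\mathbf 0)$ for this estimator. The normalized matrices have restricted isometry constant of order $2S$ at most $2M^{-1/2+2\theta}$, which tends to zero. Orthogonal matching pursuit recovers every $S$-sparse vector from their noiseless measurements [20]. Nevertheless, deciding whether $\hat x$ has locally minimum variance for its own bias is PSPACE-hard. By (4), the degree $S+1$ cannot be lowered, because for $\mathbf H$ of full row rank every polynomial estimator of degree at most $S$ has minimum variance at $\mathbf 0$.

### B. Polynomial Condition Number

We return to unbiased estimation and the encoding of Section IV-A. Let every input be valid, and let the target be a given formula that is false at the zero input. Deciding whether such a formula is satisfiable is NP-hard. Take an integer $T\ge84N$. Use noise level $T$ for the target, $T^2$ for the other coarse coordinates, and $\tau_*=T^{-6}$ for the precise ones. Then $U_k=T^2$.

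If the formula is satisfiable, some $\boldsymbol\beta\in\mathcal Z$ has $\beta_k=1$. Apply (3) with weights $1$ at $\mathbf x(\boldsymbol\beta)$ and $-1$ at $\mathbf x_0$. This gives
$$V_k\ge\big[\exp(T^{-2}+NT^{-4})-1\big]^{-1}=U_k\big(1-O(N/T^2)\big).$$

If it is unsatisfiable, then (8) shows that $u_k\pi_{\boldsymbol\beta}=0$ on $\mathcal X_S$ for all $\boldsymbol\beta\in\mathcal Z$. By (7) and (9), the polynomial
$$F=u_k(1-\Omega)+u_k\sum_{\boldsymbol\beta\notin\mathcal Z}\pi_{\boldsymbol\beta}\lambda_{\boldsymbol\beta}^{\,S}$$
equals $u_k$ on $\mathcal X_S$. By (6), the estimator for the first term has standard deviation $T[(1+\tau_*^2)^S-1]^{1/2}\le1$. The second term has coefficient norm at most $(2\cdot7\cdot6)^S$ and degree at most $2S+1$, and each of its monomials has at least $S$ precise factors. Its estimator has standard deviation at most
$$84^S(2S+1)^S\,T^{2S+2}\,\tau_*^S\le1.$$
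Thus $V_k\le4$.

For $\varepsilon=N^{-c}$, both $T$ and the factor $\Lambda$ of Section IV-E can be taken polynomial in $N$. The norms of $\mathbf W$ and $\mathbf W^{-1}$ are polynomial as well.

**Proposition 1.** *For each integer $c\ge1$ there is a constant $c'$ such that distinguishing $V\le N^{-c}U$ from $V\ge(1-N^{-c})U$ is NP-hard for invertible rational $\mathbf H$ with condition number at most $N^{c'}$.*

### C. Nearly Orthonormal Matrices

Finally, we show that the closed form for $\mathbf H=\mathbf I$ has no efficiently computable extension to nearby matrices, unless #P problems can be solved in polynomial time. Permanents appear here for the same reason as in linear optics [21].

Let $\|\mathbf H-\mathbf I\|\le2^{-N}$, $S=N-1$, and $\mathbf x_0=\delta(1,\dots,1,0)^T$ with $0<\delta\le1$. The orthogonal complement of $\mathcal V_d$ consists of the forms of degree $d$ that vanish on $\mathbf H\mathcal X_S$. It is trivial for $d<N$. For $d=N$, it is spanned by $\Psi(\mathbf z)=\prod_j(\mathbf H^{-1}\mathbf z)_j$, whose squared norm is $\operatorname{per}\boldsymbol\Sigma$.

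For component $k$, the function $G$ is $(\mathbf H^{-1}\mathbf z)_k\,e^{\boldsymbol\mu^T\mathbf z}$. Adjointness and the reproducing property give
$$\langle\Psi,G\rangle=\sum_j\Sigma_{kj}\prod_{i\ne j}x_{0,i}=\Sigma_{kN}\,\delta^{N-1}.$$
Moreover, $\|G_d\|^2\le d\,\Sigma_{kk}\|\boldsymbol\mu\|^{2d-2}/(d-1)!$ and $\|\boldsymbol\mu\|^2\le4N\delta^2$. The terms with $d>N$ in (4) therefore sum to at most $2^{O(N)}\delta^{2N}$. Summing over $k$,
$$\left|\frac{U-V}{\delta^{2N-2}}-\frac{(\boldsymbol\Sigma^2)_{NN}}{\operatorname{per}\boldsymbol\Sigma}\right|\le2^{O(N)}\delta^2. \tag{16}$$

Computing the permanent of a zero-one matrix $\mathbf B$ is #P-hard [22]. The symmetric matrix $\mathbf A$ with off-diagonal blocks $\mathbf B,\mathbf B^T$ and zero diagonal blocks has permanent $(\operatorname{per}\mathbf B)^2$. Let $N$ be its order and put $K=4^NN!$. Let $\mathbf H$ approximate $(\mathbf I+\mathbf A/K)^{-1/2}$ to polynomially many binary places, and take $\delta=2^{-{\rm poly}(N)}$.

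By (16), polynomially many digits of $V$ determine $\operatorname{per}(\mathbf I+\mathbf A/K)$ within $K^{-N}/3$. They thus determine the integer $\operatorname{per}(K\mathbf I+\mathbf A)$, whose residue modulo $K$ is $\operatorname{per}\mathbf A$.

**Proposition 2.** *Computing $V$ within $2^{-p}$, with $p$ given in unary, is #P-hard even when $S=N-1$ and $\|\mathbf H-\mathbf I\|\le2^{-N}$.*

## VII. Conclusion

We showed that approximating the Barankin bound of the SLM is PSPACE-complete. This holds for unbiased estimation with general invertible matrices, and for a polynomial mean function with incoherent underdetermined matrices. Unless NP = PSPACE, efficiently checkable lower bounds must therefore be very loose on some instances. Bounds that use subexponentially many supports fail unconditionally.

These are worst-case results. They do not exclude accurate approximations for random matrices, for unbiased estimation at bounded condition number, or for the bias functions of particular recovery algorithms.
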